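\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\title{Blind spots on gas giants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\Dom}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle

\begin{abstract}
We ask whether one normal mode of a gas giant can be measured from part of the surface when the modes of high degree are not assumed to be absent. Suppose that the surface is connected and that the metric is separable near it, the interior being arbitrary. We prove that, once a single point of the surface is removed, every smooth function of time and position is a $C^\infty$ limit of boundary signals of free waves that tend to zero in the interior. The signals are also dense for spherically symmetric balls whose profile is analytic near the center and near the surface.

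For these metrics, no mode amplitude is bounded by the signal on a non-dense set, however long the observation. In contrast, on the ball with sound speed $\sqrt{1-r^2}$, a fixed dense open set of arbitrarily small area observes all waves with an arbitrarily small loss of derivatives.
\end{abstract}

\section{Introduction}

Let $X$ be a compact connected manifold of dimension $n+1\geq2$ and let $M$, the \emph{surface}, be a connected component of $\partial X$. A gas giant metric is a metric $g=\rho^{-\alpha}\bar g$, where $\bar g$ is smooth on $X$, $\rho$ is a defining function of $M$ and $0<\alpha<2$. It describes a body whose sound speed vanishes at the surface~\cite{dHIKM}. All metrics in this article have, in a collar $(0,s_0)\times M$, the form
\begin{equation}\label{eq:metric}
g=q(s)\,(ds^2+G),\qquad q(s)=s^{-\alpha}q_0(s),
\end{equation}
where $G$ is a smooth metric on $M$ and $q_0$ is smooth and positive on $[0,s_0]$.

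Let $\triangle_g>0$ be the Laplace--Beltrami operator, with the Friedrichs condition on $M$ and the Dirichlet or Neumann condition on any other component of $\partial X$. A \emph{smooth wave} is a solution of $\partial_t^2z+\triangle_gz=0$ on $\R\times X$ with initial data in $\Dom=\bigcap_mD(\triangle_g^m)$. Its \emph{signal} is the flux through the surface,
\begin{equation}\label{eq:flux}
\Obs z=\lim_{s\to0^+}q^{\frac{n-1}2}\,\partial_sz\ \in C^\infty(\R\times M).
\end{equation}
This is the observation studied by de Hoop, Kykk\"anen and Tr\'elat in~\cite{dHKT1}.

\subsection{Main results}

In~\cite{dHKT1}, waves whose tangential spectrum lies below $\Lambda$ are estimated by their signal on $(0,T)\times\omega$, for any nonempty open $\omega\subset M$, with a constant $e^{C\sqrt\Lambda}$. An observer may choose to look only for low modes, but cannot switch the other modes off. This leads to the following question.
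\begin{quote}\it
Can the amplitude of a given mode be estimated by the signal on $(0,T)\times\omega$ when all other modes may be present?
\end{quote}
For the Euclidean ball the answer is yes if $M\setminus\omega$ is a small cap and $T$ is large~\cite{BLR}. We show that the answer is no for the following three classes of gas giants. Below, $g_{\rm e}$ is the Euclidean metric on the unit ball of $\R^{n+1}$ and $r$ is the radial coordinate. The \emph{model ball} is the unit ball with the metric $(1-r^2)^{-1}g_{\rm e}$.
\begin{itemize}
\item[(S)] Near $M$ the metric is separable: $g=dx^2+x^{-\beta}G$ with $\beta>0$. Equivalently, $q_0$ is constant and $\alpha=2\beta/(\beta+2)$.
\item[(B)] A neighborhood of $M$ is isometric to a neighborhood of the surface of the model ball.
\item[(R)] $X$ is the unit ball and $g=B(r^2)(1-r^2)^{-\alpha}g_{\rm e}$, where $B$ is smooth and positive on $[0,1]$ and real-analytic near $0$ and near $1$.
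\end{itemize}
Conditions (S) and (B) impose nothing away from the surface, and $(M,G)$ is arbitrary in (S). Class (S) contains the separable cylinders of~\cite{dHKT1}. Class (R) contains the polytrope of index one, whose squared sound speed is $\sin(\pi r)/(\pi r)$.

Fix any point $y_0\in M$ and put $M_*=M\setminus\{y_0\}$. Convergence in $C^\infty$ means uniform convergence of all derivatives on compact sets.

\begin{theorem}\label{thm:main}
Assume {\rm(S)} or {\rm(B)}. For every $F\in C^\infty(\R\times M_*)$ there are smooth waves $z_N$, with initial data supported in $\{s\leq1/N\}$, such that
\[
\boxed{\ \Obs z_N\to F\ \text{ in }C^\infty(\R\times M_*),\qquad
z_N\to0\ \text{ in }C^\infty\big(\R\times(X\setminus M)\big).\ }
\]
\end{theorem}

Thus any interior motion is compatible, to any accuracy, with any record taken away from $y_0$.

\begin{theorem}\label{thm:radial}
Assume {\rm(R)}. For every $\ell_0$, the signals of finite superpositions of normal modes of spherical harmonic degree at least $\ell_0$ are dense in $C^\infty(\R\times M_*)$.
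\end{theorem}

\begin{corollary}\label{cor:amplitude}
Assume {\rm(S)}, {\rm(B)} or {\rm(R)}. Let $\mathcal A(z)=\langle z(0),v_0\rangle+\langle\partial_tz(0),v_1\rangle$, where $v_0,v_1$ are finite combinations of eigenfunctions of $\triangle_g$, not both zero. Under {\rm(S)} or {\rm(B)} they may instead be $L^2$ functions vanishing near $M$, not both zero. Then there are smooth waves with
\[
\mathcal A(z_N)=1\qquad\text{and}\qquad \Obs z_N\to0\ \text{ in }C^\infty(\R\times M_*).
\]
In particular, if $\omega$ is measurable and not dense in $M$, then for no $T$ and $C$ does $|\mathcal A(z)|\leq C\|\Obs z\|_{L^2((0,T)\times\omega)}$ hold for all smooth waves.
\end{corollary}

The obstruction comes from the blind spot, and not from a lack of observed area. Put $A=\triangle_g^{1/2}$ and define the conserved norms
\[
\|z\|_\theta^2=\|A^\theta z(0)\|_{L^2}^2+\|A^{\theta-1}\partial_tz(0)\|_{L^2}^2 .
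\]

\begin{theorem}\label{thm:dense}
Let $g$ satisfy \eqref{eq:metric}, and suppose that for some $T_0>0$ and $\theta\in\R$ all smooth waves satisfy
\begin{equation}\label{eq:full}
\|z\|_\theta\leq C\|\Obs z\|_{L^2((0,T_0)\times M)}.
\end{equation}
Then there are open sets $\omega\subset M$ of arbitrarily small volume such that, for all $T>T_0$ and $\varepsilon>0$, all smooth waves satisfy
\[
\|z\|_{\theta-\varepsilon}\leq C_{\omega,T,\varepsilon}\,\|\Obs z\|_{L^2((0,T)\times\omega)} .
\]
On the model ball, \eqref{eq:full} holds with $\theta=1+n/2$ and any $T_0>\pi$.
\end{theorem}

On the model ball, therefore, a suitable set of arbitrarily small area bounds every mode amplitude, whereas the complement of an arbitrarily small cap bounds none.

\begin{remark}
We claim no bound on the energy of the approximating waves. Our results therefore do not exclude uniqueness, or conditional stability under an a priori energy bound. We do not know whether the signals are dense for all smooth gas giant metrics.
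\end{remark}

We write $a\lesssim b$ when $a\leq Cb$ with a constant independent of the variables in the estimate, and $a\asymp b$ when $a\lesssim b\lesssim a$.

\subsection{Related results}

The closest work is~\cite{dHKT1}. There, in the separable case, the localized inequality for the whole energy is shown to fail when a sequence of eigenfunctions of $\triangle_G$ leaves $\omega$. Band-limited data and moving observers are proposed as remedies; see also~\cite{dHKT2}. Concentration likewise rules out exact observability for subelliptic waves~\cite{Letrouit} and for a wave equation degenerating on an edge of a square~\cite{Square}. Such arguments show that no constant serves all modes at once. They leave open whether each amplitude has a constant of its own. Corollary~\ref{cor:amplitude} settles this, with no assumption on the eigenfunctions of $\triangle_G$.

The surface modes that we use appear in the Weyl law of~\cite{CdVDdHT}. Their frequency grows sublinearly with their tangential wave number. Koenig~\cite{Koenig1,Koenig2} disproved null controllability for Grushin, fractional heat and Kolmogorov equations by continuing an eigenvalue analytically in the wave number, combined with Runge's theorem or with coherent states. We borrow this continuation from him. Counting the zeros of the Fourier transform of a control is a classical way to disprove spectral controllability for scalar controls~\cite{Micu,MZ}. Our controls depend on time and position, and the main work is to produce enough zeros at one fixed complex wave number. The lemma that does so adapts the gap theorems of Beurling and Levinson~\cite[Chapter~VII]{Koosis}. In case (R) we use complex angular momentum, which goes back to Regge~\cite{Regge}, together with Carlson's theorem.

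Theorem~\ref{thm:main} resembles the approximation and unique continuation properties of fractional Laplacians~\cite{DSV,FKU}. There the equation is nonlocal and is imposed only on a subdomain. Here it is local, and holds with its boundary condition on all of $\R\times X$. The proof of Theorem~\ref{thm:dense} uses localization in time frequency, a standard device (see for example~\cite{Lebeau}).

\subsection{Structure of the article}

Section~\ref{sec:1d} describes the surface modes and their dispersion curves. In Section~\ref{sec:signals} we attach a function of two complex variables to a distribution that annihilates the signals. We show that it vanishes on every dispersion curve, and then that it vanishes identically. This proves Theorems~\ref{thm:main} and~\ref{thm:radial}. Section~\ref{sec:consequences} contains the proofs of Corollary~\ref{cor:amplitude} and Theorem~\ref{thm:dense} and the consequences for control. Appendix~\ref{app:radial} treats the radial equation in case (R).

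\section{A degenerate $1$-dimensional eigenvalue problem}\label{sec:1d}

\paragraph{Setting.}
Put
\[
\kappa=1-\frac\alpha2\in(0,1),\qquad \sigma=\frac12+\frac{\alpha(n-1)}4,\qquad a=q^{\frac{n-1}2}\asymp s^{1-2\sigma}\quad(s<s_0).
\]
In the collar, $dv_g=aq\,ds\,dv_G$ and
\begin{equation}\label{eq:laplacian}
\triangle_gz=-\frac1{aq}\,\partial_s(a\,\partial_sz)+\frac1q\,\triangle_Gz .
\end{equation}
In cases (B) and (R) we take $s=-\log r$, so that $G$ is the round metric, and we set $c_0=(n-1)^2/4$. Otherwise we set $c_0=0$. Let $(\psi_j)$ be a real orthonormal basis of $L^2(M)$ with
\[
(\triangle_G+c_0)\psi_j=\zeta_j^2\psi_j,\qquad 0\leq\zeta_1\leq\zeta_2\leq\cdots.
\]
On the sphere, $\zeta_j=\ell+\frac{n-1}2$ when $\psi_j$ has degree $\ell$. The function $z=a^{-1/2}v(s)\psi_j$ solves $\triangle_gz=\tau^2z$ exactly when, for $\zeta=\zeta_j$,
\begin{equation}\label{eq:radial}
v''=(\zeta^2+V-\tau^2q)\,v,\qquad V=\frac{(a^{1/2})''}{a^{1/2}}-c_0=\frac{\sigma^2-\frac14}{s^2}+O(s^{-1}).
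\end{equation}

An equation $v''=\big((\sigma^2-\frac14)s^{-2}+U\big)v$ with $sU$ integrable near $0$ has a \emph{regular solution} $S$, defined by the Volterra equation
\[
S(s)=s^{\frac12+\sigma}+\frac1{2\sigma}\int_0^s\Big(s^{\frac12+\sigma}u^{\frac12-\sigma}-s^{\frac12-\sigma}u^{\frac12+\sigma}\Big)U(u)S(u)\,du .
\]
Iteration shows that $S$ and $S'$ depend holomorphically on $U\in L^1(u\,du)$ and that
\begin{equation}\label{eq:volterra}
\big|s^{-\frac12-\sigma}S-1\big|+\big|s^{\frac12-\sigma}S'-\tfrac12-\sigma\big|\lesssim\exp\Big(\int_0^su|U|\,du\Big)-1 .
\end{equation}
Solutions independent of $S$ behave like $s^{1/2-\sigma}$ and are not in $H^1_0$ near $0$. We write $S(s;\tau,\zeta)$ for the regular solution of \eqref{eq:radial}. Given a function $\mu_k$, we put
\begin{equation}\label{eq:modes}
w_{k,j}=c_1\,a^{-1/2}\,S\big(s;\mu_k(\zeta_j),\zeta_j\big)\,\psi_j,\qquad c_1^{-1}=2\sigma q_0(0)^{\frac{n-1}4}.
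\end{equation}
By \eqref{eq:volterra}, $\Obs w_{k,j}=\psi_j$. Also $w_{k,j}=O(s^{2\sigma})$ and $\partial_sw_{k,j}=O(s^{2\sigma-1})$, so that near $M$ this function belongs to the Friedrichs form domain.

\subsection{Surface modes in cases (S) and (B)}

Consider on the half-line the problem
\begin{equation}\label{eq:model}
-v''+\Big(\frac{\sigma^2-\frac14}{p^2}+1\Big)v=\lambda\,p^{-\alpha}v,\qquad v\in H^1_0(0,\infty).
\end{equation}
By Hardy's inequality, $H^1_0(0,\infty)$ embeds compactly in $L^2(p^{-\alpha}dp)$. The spectrum therefore consists of simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$. The min-max principle, tested on the first $k$ Dirichlet sine functions of the interval $(k,2k)$, gives
\begin{equation}\label{eq:count}
\lambda_k\lesssim k^\alpha .
\end{equation}

\begin{proposition}\label{prop:modes}
For $k\geq1$ and $\zeta\in\C\setminus(-\infty,0]$ define, with principal branches,
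\begin{align*}
\mu_k(\zeta)&=(\lambda_k/q_0)^{1/2}\,\zeta^\kappa&&\text{in case {\rm(S)}},\\
\mu_k(\zeta)&=(2b_k\zeta+b_k^2+c_0)^{1/2},\quad b_k=2k+\tfrac{n-1}2,&&\text{in case {\rm(B)}}.
\end{align*}
For each $k$ and each compact subset of the open collar, there is $c>0$ such that $w_{k,j}$ and all its derivatives are $O(e^{-c\zeta_j})$ on this set as $j\to\infty$.
\end{proposition}

\begin{proof}
In case (S) we have $V=(\sigma^2-\frac14)s^{-2}$, and the substitution $p=\zeta s$ turns \eqref{eq:radial} into \eqref{eq:model} with $\lambda=q_0\tau^2\zeta^{-2\kappa}$. Thus $S(s;\mu_k(\zeta),\zeta)=\zeta^{-1/2-\sigma}v_k(\zeta s)$, where $v_k$ is the $k$-th eigenfunction of \eqref{eq:model}, suitably normalized. Since $v_k''=(1+o(1))v_k$ at infinity, $v_k$ and its derivatives are $O(e^{-p/2})$.

In case (B), $\triangle_g=-(1-r^2)\Delta-(n-1)r\partial_r$, where $\Delta=\sum\partial_i^2$. Let $\psi_j$ have degree $\ell$, and write $\zeta=\zeta_j$ and $\nu=\frac{n+1}2$. For $z=r^\ell h(u)\psi_j$ with $u=r^2$, the equation $\triangle_gz=\tau^2z$ reads
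\[
u(1-u)h''+\big(\zeta+1-(\ell+1)u\big)h'+\tfrac14\big((n-1)\ell+\tau^2\big)h=0 .
\]
When $\tau=\mu_k(\zeta)$, this is the hypergeometric equation with parameters $k+\zeta$, $1-k-\nu$ and $\zeta+1$. Taking the solution with exponent $\nu=2\sigma$ at $u=1$, we find
\begin{equation}\label{eq:jacobi}
w_{k,j}=\frac1{2\nu}\,r^\ell(1-r^2)^\nu\,{}_2F_1\big(1-k,\,k+\zeta+\nu;\,\nu+1;\,1-r^2\big)\,\psi_j .
\end{equation}
The hypergeometric factor is a polynomial in $(\zeta,r)$, and $r^\ell$ decays exponentially in $\ell$ for $r<1$.

In both cases the derivatives of $\psi_j$ grow at most polynomially in $\zeta_j$.
\end{proof}

\subsection{Dispersion curves in case (R)}

In case (R), equation \eqref{eq:radial} holds on all of $(0,\infty)$. Its dispersion curves are not explicit, and we use the following description, proved in Appendix~\ref{app:radial}.

\begin{proposition}\label{prop:radial}
Assume {\rm(R)}. There is an entire function $D(\tau,\zeta)$ on $\C^2$ with the following properties.
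\begin{itemize}
\item[(a)] For real $\zeta>\sqrt{c_0}$, the zeros of $D(\cdot,\zeta)$ are simple and equal to $\pm\mu_k(\zeta)$, where $0<\mu_1<\mu_2<\cdots$ are real-analytic functions. For $\zeta_j>\sqrt{c_0}$, the function $w_{k,j}$ is an eigenfunction of $\triangle_g$.
\item[(b)] There is $\gamma\in(0,1)$ such that each $\mu_k$ extends holomorphically from large real $\zeta$ to a region $\Omega_k=\{\Re\zeta>|\zeta|^\gamma,\ |\zeta|>R_k\}$, in which $\mu_k(\zeta)=O(|\zeta|^\kappa)$.
\item[(c)] There is no $\zeta\in\C$ for which $D(\cdot,\zeta)$ vanishes identically.
\item[(d)] Let $J(\zeta)=\Gamma(1+\zeta)D(0,\zeta)$. Then $\sin(\pi\zeta)J(\zeta)$ is entire of exponential type, and $|J(i\xi)|\gtrsim|\xi|^{1/2-\sigma}$ for real $\xi$ with $|\xi|\geq1$.
\end{itemize}
\end{proposition}

\section{Boundary signals with a blind spot}\label{sec:signals}

\paragraph{Tools.}
Besides the Phragm\'en--Lindel\"of principle, we use the following classical facts; see~\cite{Boas,Koosis,Levin,Ransford}.
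\begin{itemize}
\item[(F1)] A bounded holomorphic function on a closed half-plane that decays exponentially along one end of the boundary line is zero, because its logarithmic integral diverges.
\item[(F2)] (Jensen.) A nonzero entire function of exponential type has $O(t)$ zeros in $\{|\zeta|\leq t\}$. If it is $O(e^{b|\Im\zeta|})$ with $b<\pi$, it cannot have at least $2t-O(1)$ zeros there for all $t$.
\item[(F3)] (Lindel\"of.) If a quotient of entire functions of exponential type is entire, it has exponential type.
\item[(F4)] (Carlson.) An entire function of exponential type is zero if it vanishes at the negative integers and is $O(e^{b|\zeta|})$ on the imaginary axis with $b<\pi$.
\item[(F5)] Let $u_m$ be subharmonic and locally uniformly bounded above in a plane domain. If $u_m\to-\infty$ pointwise on a segment, then $u_m\to-\infty$ locally uniformly. (By Egorov's theorem the convergence is uniform on a compact set of positive length, and the two-constants theorem applies.)
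\end{itemize}
We also use an elementary observation. If $h$ is holomorphic on $|\zeta-\xi|\leq2$, with $\xi$ real, then
\begin{equation}\label{eq:remove}
|h|\leq K/|\Im\zeta|\ \text{ on }\ |\zeta-\xi|=2\quad\Longrightarrow\quad|h|\leq2K\ \text{ on }\ |\zeta-\xi|\leq1 .
\end{equation}
This is the maximum principle for $((\zeta-\xi)^2-4)h$, since $|(\zeta-\xi)^2-4|=4|\Im\zeta|$ on the circle.

\subsection{The signal of a smooth wave}

Hardy's inequality gives, for $z$ in the form domain and supported in the collar,
\begin{equation}\label{eq:hardy}
\int s^{-2}|z|^2\,a\,ds\,dv_G\lesssim\int|\partial_sz|^2\,a\,ds\,dv_G .
\end{equation}
Since $s^2q\to0$, the form domain embeds compactly in $L^2(dv_g)$. By \eqref{eq:hardy} it contains no nonzero constant. Hence $\triangle_g$ has discrete positive spectrum. We give $\Dom$ the norms $\|\triangle_g^mz\|_{L^2}$. By elliptic regularity it embeds continuously in $C^\infty(X\setminus M)$.

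\begin{lemma}\label{lem:trace}
The limit \eqref{eq:flux} defines a continuous map $\Obs:\Dom\to C^\infty(M)$.
\end{lemma}

\begin{proof}
Fix $s_1<s_0$ and let $\chi(s)$ be a cutoff equal to $1$ near $0$ and supported in $[0,s_1]$. The commutator $[\triangle_g,\chi]$ is supported in the open collar, so multiplication by $\chi$ is continuous on $\Dom$. We may thus work in the subspace $\Dom_0$ of functions supported in $\{s\leq s_1\}$.

The projection onto $\psi_j$ preserves $\Dom_0$ and commutes with $\triangle_g$. By \eqref{eq:hardy} and the inequality $s^{-2}+\zeta^2\geq\zeta^{2\kappa}s^{-\alpha}$, every $w=w(s)\psi_j\in\Dom_0$ satisfies $\zeta_j^{2\kappa}\|w\|^2\lesssim\langle\triangle_gw,w\rangle$. Hence $\zeta_j^{2\kappa m}\|w\|\leq C_m\|\triangle_g^mw\|$ for all $m$, and $\triangle_G$ acts continuously on $\Dom_0$.

Call an exponent $e>0$ \emph{good} if $\sup_ss^{-e}\|z(s,\cdot)\|_{L^2(M)}$ is a continuous seminorm on $\Dom_0$. The exponent $\sigma$ is good, by the Cauchy--Schwarz inequality and $\int_0^sa^{-1}\asymp s^{2\sigma}$. If $e$ is good, then \eqref{eq:laplacian} gives
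\[
\partial_s(a\,\partial_sz)=a\,\triangle_Gz-aq\,\triangle_gz=O(s^{e+2\kappa-2\sigma-1})\quad\text{in }L^2(M).
\]
If $e+2\kappa\leq2\sigma$, we integrate from $s_1$ to get $a\,\partial_sz=O(s^{e+\kappa-2\sigma})$, and then from $0$ to see that $e+\kappa$ is good. After finitely many steps, $e+2\kappa>2\sigma$. The right-hand side is then integrable, so $a\,\partial_sz$ has a limit in $L^2(M)$ that depends continuously on $z$. Applying this to $\triangle_G^mz$ for all $m$ completes the proof.
\end{proof}

\subsection{A function attached to the blind spot}

Let $f$ be a distribution with compact support in $\R\times M_*$. Choose $T>0$ and $d\in(0,1)$ so that this support lies in $(-T,T)\times\{y:\operatorname{dist}_G(y,y_0)>2d\}$. Let $\varphi=\sum\varphi_j\psi_j$ be smooth and supported in the ball $B(y_0,d)$. Define $f_j(\tau)=\langle f,e^{-i\tau t}\psi_j\rangle$ and
\begin{equation}\label{eq:R}
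R(\tau,\zeta)=\zeta\,\big\langle f,\,e^{-i\tau t}(\triangle_G+c_0-\zeta^2)^{-1}\varphi\big\rangle=\sum_j\frac{\zeta\,\varphi_j\,f_j(\tau)}{\zeta_j^2-\zeta^2}.
\end{equation}
This function is entire in $\tau$, and odd and meromorphic in $\zeta$, with at most simple poles at the points $\pm\zeta_j$.

\begin{lemma}\label{lem:R}
We have
\begin{equation}\label{eq:Rbound}
|R(\tau,\zeta)|\lesssim|\Im\zeta|^{-1}\,e^{T|\tau|-d|\Im\zeta|}.
\end{equation}
If $R\equiv0$ for every choice of $\varphi$, then $f=0$.
\end{lemma}

\begin{proof}
Let $\varphi^u=\cos\big(u\sqrt{\triangle_G+c_0}\big)\varphi$. For $\Im\zeta>0$,
\[
R(\tau,\zeta)=i\int_0^\infty e^{i\zeta u}\,\langle f,e^{-i\tau t}\varphi^u\rangle\,du .
\]
The family $(\varphi^u)$ is bounded in $C^\infty(M)$, so the pairing is $O(e^{T|\tau|})$. By finite speed of propagation on $M$, it vanishes for $u\leq d$. This gives \eqref{eq:Rbound} for $\Im\zeta>0$, and oddness gives the other half-plane.

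If $R\equiv0$, taking residues shows that $\langle f,e^{-i\tau t}\Pi\varphi\rangle=0$ for every eigenprojector $\Pi$ of $\triangle_G$. An element of the eigenspace that is orthogonal to all $\Pi\varphi$ vanishes on $B(y_0,d)$. It then vanishes on the connected manifold $M$ by elliptic unique continuation. So the functions $\Pi\varphi$ fill the eigenspace. Hence $f_j\equiv0$ for all $j$, and $f=0$.
\end{proof}

In cases (B) and (R) all poles lie in $\frac{n-1}2+\Z$. Then
\[
\widetilde R(\tau,\zeta)=\sin\big(\pi(\zeta-\tfrac{n-1}2)\big)\,R(\tau,\zeta)
\]
is entire on $\C^2$ and is even or odd in $\zeta$. By \eqref{eq:Rbound} and \eqref{eq:remove},
\begin{equation}\label{eq:Rtilde}
|\widetilde R(\tau,\zeta)|\lesssim e^{T|\tau|+(\pi-d)|\Im\zeta|}.
\end{equation}

The next lemma turns exponential smallness at the real points $\zeta_j$ into exact vanishing on a complex curve. It is the reason why the interior plays no role in Theorem~\ref{thm:main}.

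\begin{lemma}\label{lem:gap}
Let $\mu$ be holomorphic in $\C\setminus(-\infty,0]$ with $|\mu(\zeta)|\lesssim1+|\zeta|^\kappa$. Suppose that $f_j(\mu(\zeta_j))=O(e^{-c\zeta_j})$ as $j\to\infty$, for some $c>0$. Then $R(\mu(\zeta),\zeta)=0$ for $\Im\zeta>0$.
\end{lemma}

\begin{proof}
Let $\Phi(\zeta)=R(\mu(\zeta),\zeta)$. By \eqref{eq:Rbound},
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|\lesssim|\Im\zeta|^{-1}e^{C|\zeta|^\kappa-d|\Im\zeta|}.
\end{equation}
Fix $0<\varepsilon<\min(c,d)$. For $\zeta_j>0$ put $\rho_j=-\frac12\varphi_jf_j(\mu(\zeta_j))e^{\varepsilon\zeta_j}$, so that $\sum|\rho_j|<\infty$. By \eqref{eq:R},
\[
\Psi(\zeta)=e^{\varepsilon\zeta}\Phi(\zeta)-\sum_{\zeta_j>0}\frac{\rho_j}{\zeta-\zeta_j}
\]
is holomorphic for $\Re\zeta>0$. By \eqref{eq:Phi} and \eqref{eq:remove}, it grows at most exponentially in the sector $|\arg(\zeta-3)|\leq\pi/4$. It is bounded on the two sides of this sector, because $\varepsilon<d$ and $\kappa<1$. By the Phragm\'en--Lindel\"of principle it is bounded in the sector. Therefore
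\[
|\Phi(\xi+i)|\lesssim e^{-\varepsilon\xi}\qquad(\xi\geq4).
\]
In the half-plane $\Im\zeta\geq1$ we have $\Re(-i\zeta)^\kappa\geq\cos(\pi\kappa/2)|\zeta|^\kappa$. By \eqref{eq:Phi}, the function $\Phi(\zeta)\exp(-K(-i\zeta)^\kappa)$ is bounded there when $K$ is large. It vanishes by (F1).
\end{proof}

\subsection{Density of the signals}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $\delta\in(0,s_0)$, and let $\mathcal W_\delta$ be the space of smooth waves with initial data supported in $\{s\leq\delta\}$. By a diagonal argument, it suffices to show that $(F,0)$ lies in the closure of $\{(\Obs z,z):z\in\mathcal W_\delta\}$ in the Fr\'echet space $C^\infty(\R\times M_*)\times C^\infty(\R\times(X\setminus M))$. Let $(f,h)$ be a continuous linear functional on this space such that
\begin{equation}\label{eq:annihilate}
\langle f,\Obs z\rangle+\langle h,z\rangle=0\qquad\text{for all }z\in\mathcal W_\delta .
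\end{equation}
By the Hahn--Banach theorem, it is enough to prove that $f=0$.

\smallskip
\emph{Step 1: Testing on surface waves.}
Fix $k$ and a cutoff $\chi(s)$ equal to $1$ near $0$ and supported in $[0,\delta]$. For large $j$ write $\mu=\mu_k(\zeta_j)$ and $w=w_{k,j}$. Then
\[
(\triangle_g-\mu^2)(\chi w)=e_j,\qquad e_j=[\triangle_g,\chi]w .
\]
The function $e_j$ is smooth and supported in a fixed compact subset of the open collar. Since $\chi w$ is in the form domain, this identity gives $\chi w\in\Dom$ by induction. By Proposition~\ref{prop:modes}, $e_j=O(e^{-c\zeta_j})$ in every norm of $\Dom$. The function
\[
z(t)=e^{-i\mu t}\chi w-\int_0^t\frac{\sin((t-t')A)}{A}\,e^{-i\mu t'}e_j\,dt'
\]
belongs to $\mathcal W_\delta$. The integral and its time derivatives are exponentially small in $\Dom$, locally uniformly in $t$. The first term has signal $e^{-i\mu t}\psi_j$. Since $h$ is bounded by a $C^m$ norm on a compact subset of $\R\times(X\setminus M)$, Proposition~\ref{prop:modes} shows that $\langle h,z\rangle$ is exponentially small too. Lemma~\ref{lem:trace} and \eqref{eq:annihilate} now give $f_j(\mu_k(\zeta_j))=O(e^{-c'\zeta_j})$, with $c'>0$ depending on $k$. By Lemma~\ref{lem:gap},
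\begin{equation}\label{eq:curves}
R(\mu_k(\zeta),\zeta)=0\qquad\text{for all }k\geq1\text{ and }\Im\zeta>0 .
\end{equation}

\emph{Step 2: Counting zeros in case {\rm(S)}.}
Fix $\zeta$ with $\Im\zeta>0$. The function $R(\cdot,\zeta)$ is entire of exponential type. It vanishes at the distinct points $\mu_k(\zeta)$, which are $O(k^{\alpha/2})$ by \eqref{eq:count}. As $\alpha<2$, (F2) gives $R\equiv0$.

\smallskip
\emph{Step 3: Counting zeros in case {\rm(B)}.}
By \eqref{eq:curves}, the entire function
\[
\tau\longmapsto\widetilde R\Big(\tau,\ \frac{\tau^2-c_0}{2b_k}-\frac{b_k}2\Big)
\]
vanishes on an open set, hence everywhere. For fixed $\tau$, the function $\widetilde R(\tau,\cdot)$ thus has zeros at $-k-\frac{n-1}4+o(1)$ as $k\to\infty$. By parity it also vanishes at the opposite points. This gives at least $2t-O(1)$ zeros in $\{|\zeta|\leq t\}$, so $\widetilde R\equiv0$ by \eqref{eq:Rtilde} and (F2).

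\smallskip
In both cases Lemma~\ref{lem:R} gives $f=0$. \qed

\begin{remark}
On a separable cylinder $(0,1)\times M$, the test waves of Step~1 have the form $z(t,x)\psi_j(y)$, and only large $j$ are used. For any $\Lambda$, the waves $z_N$ can therefore be chosen with tangential spectrum above $\Lambda$. Adding such waves to a band-limited wave leaves its band-limited part unchanged, and makes its signal on $(0,T)\times\omega$ as small as we wish whenever $\omega$ is not dense.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:radial}}

Let $f$ be a compactly supported distribution on $\R\times M_*$ that annihilates the signals of all modes of degree at least $\ell_0$. By the Hahn--Banach theorem and Lemma~\ref{lem:R}, it suffices to show that $\widetilde R\equiv0$.

\smallskip
\emph{Step 1: Vanishing on the real dispersion curves.}
Fix $k$ and a sign. By Proposition~\ref{prop:radial}(a), $f_j(\pm\mu_k(\zeta_j))=0$ for all large $j$. After increasing $R_k$, the function $\Phi(\zeta)=R(\pm\mu_k(\zeta),\zeta)$ is therefore holomorphic in $\Omega_k$. By (b), \eqref{eq:Rbound} and \eqref{eq:remove}, it is $O(e^{C|\zeta|^\kappa-d|\Im\zeta|})$ there.

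Put $\zeta=u+Ku^\gamma$ with $K=2/\cos(\pi\gamma/2)$. On a half-plane $\Re u\geq R'$ with $R'$ large,
\[
|\zeta|\leq2|u|,\qquad\Re\zeta\geq R'+2|u|^\gamma,\qquad|\Im\zeta|\geq|\Im u| ,
\]
so $\zeta\in\Omega_k$. For $K'$ large, $\Phi(u+Ku^\gamma)e^{-K'u^\kappa}$ is bounded on this half-plane and decays exponentially on its boundary. It vanishes by (F1). Hence $\widetilde R(\pm\mu_k(\zeta),\zeta)=0$ for large real $\zeta$, and by real-analyticity for all $\zeta>\sqrt{c_0}$.

\smallskip
\emph{Step 2: Division by $D$.}
Suppose that $\widetilde R\not\equiv0$. Write $\widetilde R=\tau^{m_0}Q$, where $Q$ is entire and $Q(0,\cdot)\not\equiv0$. By \eqref{eq:Rtilde} and Cauchy's formula,
\begin{equation}\label{eq:Q}
|Q(0,\zeta)|\lesssim e^{(\pi-d)|\Im\zeta|}.
\end{equation}
The set $\mathcal O=\{\zeta:D(0,\zeta)\neq0\}$ contains $(\sqrt{c_0},\infty)$, and it is connected because its complement is discrete. Near $\{0\}\times\mathcal O$, expand
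\[
Q/D=\sum_{m\geq0}h_m(\zeta)\tau^m .
\]
The functions $m^{-1}\log|h_m|$ are subharmonic (or identically $-\infty$) in $\mathcal O$. They are locally uniformly bounded above by Cauchy's estimates. By Step~1 and (a), $Q/D$ is entire in $\tau$ for every real $\zeta>\sqrt{c_0}$, so at these points they tend to $-\infty$. By (F5), the series converges locally uniformly on $\C\times\mathcal O$.

Let $\zeta_*\notin\mathcal O$. By (c), there is a circle centered at $\tau=0$ on which $D(\cdot,\zeta)$ has no zero for $\zeta$ near $\zeta_*$. For such $\zeta\neq\zeta_*$, the value $h_0(\zeta)$ is the mean of $Q/D$ on that circle, so it stays bounded. Thus $h_0=Q(0,\cdot)/D(0,\cdot)$ is entire.

\smallskip
\emph{Step 3: Carlson's theorem.}
The function
\[
H(\zeta)=\frac{h_0(\zeta)}{\Gamma(1+\zeta)}=\frac{\sin(\pi\zeta)\,Q(0,\zeta)}{\sin(\pi\zeta)\,J(\zeta)}
\]
is entire and vanishes at the negative integers. It has exponential type by (d), \eqref{eq:Q} and (F3). By (d) and \eqref{eq:Q}, it is $O(e^{(\pi-d/2)|\zeta|})$ on the imaginary axis. Hence $H\equiv0$ by (F4), which contradicts $Q(0,\cdot)\not\equiv0$. \qed

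\begin{remark}
The smoothness of the metric at the center is needed. Let $n=1$ and take the profile $q=(e^{2s}-1)^{-1}$ of the model ball on $(0,\infty)\times M$, where $M$ is a circle of any length. The computation in Proposition~\ref{prop:modes} shows that the signals of the modes are the multiples of $e^{i(\tau t+\eta y)}$ with $\tau^2+\eta^2=(|\eta|+2k)^2$. They are annihilated by the distribution whose Fourier transform is
\[
\cos\big(\pi\sqrt{\tau^2+\eta^2}\big)-\cos(\pi\eta),
\]
which is supported in $\{t^2+y^2\leq\pi^2\}$. If $M$ is longer than $2\pi$, the center is a cone point, and these signals are not dense in $C^\infty(\R\times M_*)$. The smooth disc, for which $M$ has length $2\pi$, is the borderline case.
\end{remark}

\section{Consequences and dense observation sets}\label{sec:consequences}

\subsection{Mode amplitudes}

\begin{proof}[Proof of Corollary~\ref{cor:amplitude}]
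Choose a smooth wave $z$ with $\mathcal A(z)=1$. If $v_0$ and $v_1$ vanish near $M$, let $\tilde z_N$ be given by Theorem~\ref{thm:main} with $F=\Obs z$. Then $z-\tilde z_N$ has the required properties for large $N$.

If $v_0$ and $v_1$ are finite combinations of eigenfunctions, let $P$ be a nonzero real polynomial vanishing at the corresponding eigenvalues. Solve the ordinary differential equation $P(-\partial_t^2)F=\Obs z$ with zero data at $t=0$. The solution $F$ is smooth on $\R\times M$. By Theorem~\ref{thm:main} or~\ref{thm:radial}, there are smooth waves with $\Obs\tilde z_N\to F$ in $C^\infty(\R\times M_*)$. The waves $P(\triangle_g)\tilde z_N=P(-\partial_t^2)\tilde z_N$ are annihilated by $\mathcal A$, and their signals tend to $\Obs z$. We take $z_N=z-P(\triangle_g)\tilde z_N$.

For the last assertion, choose $y_0\notin\overline\omega$.
\end{proof}

\subsection{The dual problem: boundary control}

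Let $\omega$ be measurable, and impose the Dirichlet datum $f\in L^2((0,T)\times\omega)$ on a wave that starts from rest. The final state $(w_0,w_1)\in\Dom'\times\Dom'$ is defined by transposition:
\begin{equation}\label{eq:control}
\langle w_1,z(T)\rangle-\langle w_0,\partial_tz(T)\rangle=\int_0^T\!\!\int_\omega f\,\Obs z\,dv_G\,dt
\end{equation}
for all smooth waves $z$.

\begin{corollary}\label{cor:control}
Assume {\rm(S)}, {\rm(B)} or {\rm(R)}. Let $T>0$, and suppose that $\omega$ is not dense.
\begin{itemize}
\item[(i)] The final state determines $f$. In particular, no nonzero control returns the wave to rest.
\item[(ii)] No nonzero pair of finite combinations of eigenfunctions is a final state.
\item[(iii)] Under {\rm(S)} or {\rm(B)}, the final state in any neighborhood of $M$ already determines $f$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $y_0\notin\overline\omega$, so that $f$ has compact support in $\R\times M_*$. If the final state is zero, then $f$ annihilates a dense subspace of $C^\infty(\R\times M_*)$, which proves (i). For (iii), suppose that $w_0$ and $w_1$ vanish on the elements of $\Dom$ supported in $\{s\leq\delta\}$. Theorem~\ref{thm:main}, with initial time $T$, gives $f=0$ in the same way. A final state as in (ii) would give, through \eqref{eq:control}, the inequality excluded by Corollary~\ref{cor:amplitude}.
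\end{proof}

\subsection{Observation from a dense set of small area}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
\emph{Step 1: The set.}
Let $Y_i$ be a maximal $2^{-i}$-separated subset of $(M,G)$, and put
\[
\omega=\bigcup_{i\geq i_0}\ \bigcup_{y\in Y_i}B\big(y,\,i^{-2}2^{-i}\big),\qquad i_0\geq2 .
\]
Its volume is $O(\sum_{i\geq i_0}i^{-2n})$, which tends to $0$ as $i_0\to\infty$. For fixed $i$, the small balls are disjoint and the balls $B(y,2^{-i})$ cover $M$. Comparing a function on each large ball with its values on the small one, we get
\begin{equation}\label{eq:sampling}
\|h\|_{L^2(M)}\lesssim i^{n}\|h\|_{L^2(\omega)}+2^{-i}\|h\|_{C^1(M)}\qquad(i\geq i_0).
\end{equation}

\emph{Step 2: Bounded frequencies.}
Let $I\subset(0,T)$ be a compact interval of length $T_0$. Let $\phi\in C_c^\infty(\R)$ be even and equal to $1$ on $[-1,1]$, and put $z^\lambda=\phi(A/\lambda)z$ for $\lambda\geq2$. By Lemma~\ref{lem:trace}, there is $m\geq1$ such that $\|\Obs z^\lambda(t)\|_{C^1(M)}\lesssim\lambda^m\|z^\lambda\|_\theta$. Apply \eqref{eq:full} on $I$, and then \eqref{eq:sampling} with $2^{-i}$ comparable to a small multiple of $\lambda^{-m}$. The second term is absorbed, and
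\begin{equation}\label{eq:low}
\|z^\lambda\|_\theta\lesssim(\log\lambda)^n\,\|\Obs z^\lambda\|_{L^2(I\times\omega)}.
\end{equation}

\emph{Step 3: Removing the cutoff.}
Since $z$ is a wave and $\phi$ is even, $\Obs z^\lambda=k_\lambda*_t\Obs z$, where $k_\lambda(t)=\lambda k(\lambda t)$ and $k$ is the inverse Fourier transform of $\phi$. Let $\chi\in C_c^\infty(0,T)$ equal $1$ near $I$, and write $\mathcal N=\|\Obs z\|_{L^2((0,T)\times\omega)}$. By Young's inequality, $k_\lambda*(\chi\,\Obs z)$ is $O(\mathcal N)$ in $L^2(I\times\omega)$.

In $k_\lambda*((1-\chi)\Obs z)$, write $z=(-\partial_t^2)^NA^{-2N}z$ and integrate by parts. For $t\in I$, every $t'$-derivative of $k_\lambda(t-t')(1-\chi(t'))$ is $O(\lambda^{-1})$ in $L^1(dt')$. For $N$ large, Lemma~\ref{lem:trace} gives $\|\Obs A^{-2N}z(t')\|_{L^2(M)}\lesssim\|z\|_{\theta-\varepsilon}$. Hence \eqref{eq:low} yields
\[
\|z^\lambda\|_\theta\lesssim(\log\lambda)^n\big(\mathcal N+\lambda^{-1}\|z\|_{\theta-\varepsilon}\big).
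\]
Splitting the spectrum of $A$ at the points $2^i\lambda$, we obtain
\[
\|z\|_{\theta-\varepsilon}\lesssim\|z^{\lambda}\|_\theta+\sum_{i\geq0}(2^i\lambda)^{-\varepsilon}\|z^{2^{i+1}\lambda}\|_\theta
\lesssim(\log\lambda)^n\big(\mathcal N+\lambda^{-1}\|z\|_{\theta-\varepsilon}\big).
\]
A large fixed $\lambda$ absorbs the last term.

\smallskip
\emph{Step 4: The model ball.}
The hypergeometric factor in \eqref{eq:jacobi} is the Jacobi polynomial $P_{k-1}^{(\nu,\zeta)}(2r^2-1)$ divided by its value at $r=1$. The functions $w_{k,j}$ therefore form an orthogonal eigenbasis, with
\[
\|w_{k,j}\|_{L^2}^2=\frac{\Gamma(\nu)^2\,\Gamma(k)\,\Gamma(k+\zeta)}{8(\zeta+b_k)\,\Gamma(k+\nu)\,\Gamma(k+\zeta+\nu)}\lesssim\mu_k(\zeta)^{-2\nu-1},\qquad\zeta=\zeta_j .
\]
Here we used $\mu_k^2\asymp k(k+\zeta)$ and $\mu_k\leq\zeta+b_k$. The latter also gives $\partial\mu_k/\partial b_k\geq1$, so the frequencies $\pm\mu_k(\zeta)$, $k\geq1$, are at mutual distance at least $2$. For any real frequencies $\tau_k$ with this gap and any $T_0>\pi$, Ingham's inequality~\cite{Ingham} states that
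\[
\sum|c_k|^2\leq C_{T_0}\int_0^{T_0}\Big|\sum c_ke^{i\tau_kt}\Big|^2dt .
\]
We apply it for each $j$, recall that $\Obs w_{k,j}=\psi_j$, and sum over $j$. This proves \eqref{eq:full} with $\theta=\nu+\frac12=1+\frac n2$.
\end{proof}

\appendix

\section{The radial equation for complex wave numbers}\label{app:radial}

We prove Proposition~\ref{prop:radial}. After decreasing $s_0$, the functions $q_0$ and $V_1=sV-(\sigma^2-\frac14)s^{-1}$ are holomorphic near the disc $|s|\leq s_0$. The potential $V$ is bounded below on $(0,\infty)$, since $V=0$ if $n=1$ and $\sigma>\frac12$ if $n\geq2$. By analyticity at the center, for large $s$,
\[
V-\tau^2q=\sum_{i\geq1}W_i\,e^{-2is},\qquad|W_i|\leq(1+|\tau|^2)K^i ,
\]
where $i$ is an integer index.

\paragraph{Definition of $D$.}
Define a solution of \eqref{eq:radial} by
\[
E=\frac{e^{-\zeta s}}{\Gamma(1+\zeta)}\sum_{j\geq0}e_j\,e^{-2js},\qquad e_0=1,\qquad4j(j+\zeta)e_j=\sum_{i=1}^jW_ie_{j-i}.
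\]
If $\zeta$ is at distance at least $\frac14$ from the negative integers, then $|4j(j+\zeta)|\geq j$. By induction, the series $\sum e_ju^j$ is then majorized coefficientwise by
\begin{equation}\label{eq:majorant}
(1-Ku)^{-1-|\tau|^2}.
\end{equation}
Each $e_j$ has at most simple poles, at $\zeta=-1,\dots,-j$, so $e_j/\Gamma(1+\zeta)$ is entire. By the maximum principle, $E$ is entire in $(\tau,\zeta)$ when $Ke^{-2s}<1$. It extends to all $s>0$ by the equation. We set $D=ES'-E'S$.

\paragraph{Proof of (a).}
Let $\zeta>\sqrt{c_0}$. Then $D(\tau,\zeta)=0$ exactly when \eqref{eq:radial} has a nonzero solution in $H_0^1(0,\infty)$. This means that $\tau^2$ is an eigenvalue, in $L^2(q\,ds)$, of the form
\[
\int|v'|^2+(\zeta^2+V)|v|^2\,ds=\int a\,|(a^{-1/2}v)'|^2+(\zeta^2-c_0)|v|^2\,ds .
\]
The form is positive and its domain embeds compactly, so the eigenvalues form a positive sequence $\mu_k(\zeta)^2$. They are simple, and continuous in $\zeta$ by the min-max principle. At an eigenvalue $E$ is a nonzero real multiple of $S$, and Green's formula gives $|\partial D/\partial(\tau^2)|=|\int qES\,ds|\neq0$. Thus the zeros are simple, and real-analytic in $\zeta$ by the implicit function theorem. If $\psi_j$ has degree $\ell$ and $\zeta=\zeta_j$, then near the center $a^{-1/2}E\psi_j$ is $r^\ell\psi_j$ times an analytic function of $r^2$. It is therefore smooth, and $w_{k,j}$ is an eigenfunction of $\triangle_g$.

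\paragraph{Proof of (b).}
Fix $\gamma\in(\frac2{2+\alpha},1)$ and $\lambda_*\in(\lambda_k,\lambda_{k+1})$. Let $\zeta$ be large with $\Re\zeta>|\zeta|^\gamma$, and let $\tau^2=\lambda\zeta^{2\kappa}/q_0(0)$ with $|\lambda|\leq\lambda_*$. The solutions $E$ and $S$ continue analytically to the half-disc $0<|s|\leq s_0$, $\Re s\geq0$, where $S$ still solves its Volterra equation along rays. In the variable $p=\zeta s$, equation \eqref{eq:radial} becomes $v_{pp}=(1+Y)v$. For $s$ in the half-disc,
\[
Y=\frac{\sigma^2-\frac14}{p^2}+\frac{V_1(s)}{\zeta p}-\lambda\,\frac{q_0(s)}{q_0(0)}\,p^{-\alpha},
\]
while $|Y|\lesssim|\zeta|^{-\alpha}e^{-2s}$ for real $s\geq s_0$. In both regions $|Y|\leq C|p|^{-\alpha}$ when $|p|\geq1$. The potential $Y_\infty=(\sigma^2-\frac14)p^{-2}-\lambda p^{-\alpha}$ of \eqref{eq:model} obeys the same bound, and
\begin{equation}\label{eq:Ydiff}
|Y-Y_\infty|\lesssim|\zeta|^{-1}(p^{-1}+p^{1-\alpha})\qquad(0<p\leq s_0|\zeta|).
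\end{equation}

Fix $p_2\geq1$ with $Cp_2^{-\alpha}\leq\frac12$. We follow $m=-1-E_p/E$, which solves $m_p=2m+m^2-Y$, along a path made of three pieces: the ray from $\zeta\cdot\infty$ to $p_0=\zeta s_0$, the segment from $p_0$ to $p_1=\frac12\Re p_0$, and the real segment from $p_1$ to $p_2$. On the last two pieces, $s$ lies in the half-disc. If the unit tangent has real part at most $-\eta$, then in arclength $l$,
\begin{equation}\label{eq:riccati}
\frac{d|m|}{dl}\leq-2\eta|m|+|m|^2+|Y|\qquad\text{where }m\neq0 .
\end{equation}

On the first two pieces we may take $\eta=\frac12|\zeta|^{\gamma-1}$, and $|p|\geq\frac12s_0|\zeta|^\gamma$. By the choice of $\gamma$, this gives $|Y|<\eta^2$ for large $\zeta$. The right-hand side of \eqref{eq:riccati} is then negative when $|m|=\eta$. As $m\to0$ at infinity, we have $|m|\leq\eta\leq\frac12$ up to $p_1$. On the third piece we may take $\eta=1$, and $|Y|\leq\frac12$, so the bound $|m|\leq\frac12$ persists. In particular $E$ has no zero on the path.

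The same argument applies to the decaying solution of the differential equation in \eqref{eq:model}. Its function $m_\infty$ satisfies $|m_\infty|\leq\frac12$ on $[p_2,\infty)$. We have
\[
(m-m_\infty)_p=(2+m+m_\infty)(m-m_\infty)-(Y-Y_\infty),\qquad\Re(2+m+m_\infty)\geq1 .
\]
By \eqref{eq:Ydiff}, it follows that
\[
|m-m_\infty|(p_2)\leq e^{p_2-p_1}+\int_{p_2}^{p_1}e^{p_2-p}\,|Y-Y_\infty|\,dp\longrightarrow0\qquad(\zeta\to\infty).
\]
Also by \eqref{eq:Ydiff}, the function $\widetilde S(p)=\zeta^{1/2+\sigma}S(p/\zeta)$ and its derivative converge at $p_2$ to those of the regular solution $S_\infty$ of \eqref{eq:model}. Thus, uniformly for $|\lambda|\leq\lambda_*$,
\[
\frac{\zeta^{\sigma-\frac12}D(\tau,\zeta)}{E(p_2/\zeta)}=\big(\widetilde S_p+(1+m)\widetilde S\big)(p_2)\longrightarrow\big(S_\infty'+(1+m_\infty)S_\infty\big)(p_2).
\]
The limit is a Wronskian for \eqref{eq:model}. As in (a), its zeros in $|\lambda|\leq\lambda_*$ are $\lambda_1,\dots,\lambda_k$, and they are simple. By Rouch\'e's theorem, for large $\zeta$ the left-hand side has exactly $k$ zeros in this disc, one near each $\lambda_i$, and they are holomorphic in $\zeta$. For real $\zeta$ they correspond to the first $k$ eigenvalues in (a). If $\lambda_k(\zeta)$ is the zero near $\lambda_k$, then $\zeta^\kappa(\lambda_k(\zeta)/q_0(0))^{1/2}$ is the required extension.

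\paragraph{Proof of (c).}
Fix $\zeta$, let $\tau^2=-t^2$ with $t\to+\infty$, and put $\varrho=t\sqrt{B(0)}\,e^{-s}$. The coefficient $e_j/\Gamma(1+\zeta)$ is a polynomial in $t^2$ of degree at most $j$, in which the coefficient of $t^{2j}$ is $(B(0)/4)^j/(j!\,\Gamma(j+1+\zeta))$. At $u=e^{-2s}$, the majorant \eqref{eq:majorant} stays bounded when $\varrho$ is bounded. Hence, locally uniformly in $\varrho>0$,
\[
\big(\tfrac12t\sqrt{B(0)}\big)^{\zeta}\,E\longrightarrow\sum_{j\geq0}\frac{(\varrho/2)^{2j+\zeta}}{j!\,\Gamma(j+1+\zeta)}=I_\zeta(\varrho),
\]
the modified Bessel function.

On the other hand, $V$ is bounded below and $q\gtrsim e^{-2s}$. So there is $\varrho_0$, independent of $t$, such that
\[
(|S|^2)''=2|S'|^2+2\big(\Re\zeta^2+V+t^2q\big)|S|^2\geq0\qquad\text{where }\varrho\geq\varrho_0 .
\]
Since $S(0)=0$, the modulus $|S|$ is nondecreasing in $s$ there, that is, nonincreasing in $\varrho$. If $D(\cdot,\zeta)\equiv0$, then $E$ is a multiple of $S$ for every $t$, so $|I_\zeta|$ is nonincreasing on $[\varrho_0,\infty)$. This is false, because $I_\zeta(\varrho)\sim e^\varrho/\sqrt{2\pi\varrho}$.

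\paragraph{Proof of (d).}
Let $\tau=0$ and $|\zeta|\geq1$. By \eqref{eq:volterra}, for a small fixed $\varepsilon>0$,
\begin{equation}\label{eq:start}
|\zeta S|+|S'|\asymp|\zeta|^{\frac12-\sigma}\qquad\text{at }s=\varepsilon/|\zeta| .
\end{equation}
Beyond this point $|V|\lesssim|\zeta|^2$. Gr\"onwall's lemma then shows that $S$ and $S'$ are $O(e^{C|\zeta|})$ at a fixed large $s$. By \eqref{eq:majorant}, the same is true of $\Gamma(1+\zeta)E$ and its derivative when $\zeta$ is at distance at least $\frac14$ from the negative integers. By the maximum principle, the entire function $\sin(\pi\zeta)J(\zeta)$ has exponential type.

For $\zeta=i\xi$ the solution $S$ is real, and $N=\xi^2S^2+(S')^2$ satisfies
\[
|N'|=2|VSS'|\leq|V|\,N/|\xi| .
\]
Since $\int_{\varepsilon/|\xi|}^\infty|V|\,ds\lesssim|\xi|$, it follows from \eqref{eq:start} that $N(\infty)\asymp|\xi|^{1-2\sigma}$. Evaluating the Wronskian as $s\to\infty$ gives $|J(i\xi)|^2=N(\infty)$. \qed

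\begin{thebibliography}{99}
\small

\bibitem{BLR}
C.~Bardos, G.~Lebeau, and J.~Rauch.
Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary.
{\em SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{Boas}
R.~P. Boas.
{\em Entire functions}.
Academic Press, 1954.

\bibitem{CdVDdHT}
Y.~Colin de Verdi\`ere, C.~Dietze, M.~V. de Hoop, and E.~Tr\'elat.
Weyl formulae for some singular metrics with application to acoustic modes in gas giants.
Preprint, arXiv:2406.19734, 2024.

\bibitem{dHIKM}
M.~V. de Hoop, J.~Ilmavirta, A.~Kykk\"anen, and R.~Mazzeo.
Geometric inverse problems on gas giants.
Preprint, arXiv:2403.05475, 2024.

\bibitem{dHKT1}
M.~V. de Hoop, A.~Kykk\"anen, and E.~Tr\'elat.
Boundary observability for gas giant metrics.
Preprint, arXiv:2605.11620, 2026.

\bibitem{dHKT2}
M.~V. de Hoop, A.~Kykk\"anen, and E.~Tr\'elat.
Moving localized observations and Ces\`aro asymptotic observability for conservative PDEs.
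Preprint, arXiv:2605.11624, 2026.

\bibitem{DSV}
S.~Dipierro, O.~Savin, and E.~Valdinoci.
All functions are locally $s$-harmonic up to a small error.
{\em J. Eur. Math. Soc.}, 19:957--966, 2017.

\bibitem{FKU}
A.~Feizmohammadi, K.~Krupchyk, and G.~Uhlmann.
Calder\'on problem for fractional Schr\"odinger operators on closed Riemannian manifolds.
Preprint, arXiv:2407.16866, 2024.

\bibitem{Ingham}
A.~E. Ingham.
Some trigonometrical inequalities with applications to the theory of series.
{\em Math. Z.}, 41:367--379, 1936.

\bibitem{Koenig1}
A.~Koenig.
Non-null-controllability of the Grushin operator in 2D.
{\em C. R. Math. Acad. Sci. Paris}, 355:1215--1235, 2017.

\bibitem{Koenig2}
A.~Koenig.
Lack of null-controllability for the fractional heat equation and related equations.
{\em SIAM J. Control Optim.}, 58:3130--3160, 2020.

\bibitem{Koosis}
P.~Koosis.
{\em The logarithmic integral I}.
Cambridge University Press, 1988.

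\bibitem{Lebeau}
G.~Lebeau.
Contr\^ole de l'\'equation de Schr\"odinger.
{\em J. Math. Pures Appl.}, 71:267--291, 1992.

\bibitem{Letrouit}
C.~Letrouit.
Subelliptic wave equations are never observable.
{\em Anal. PDE}, 16:643--678, 2023.

\bibitem{Levin}
B.~Ya. Levin.
{\em Lectures on entire functions}.
American Mathematical Society, 1996.

\bibitem{Micu}
S.~Micu.
On the controllability of the linearized Benjamin--Bona--Mahony equation.
{\em SIAM J. Control Optim.}, 39:1677--1696, 2001.

\bibitem{MZ}
S.~Micu and E.~Zuazua.
On the controllability of a fractional order parabolic equation.
{\em SIAM J. Control Optim.}, 44:1950--1972, 2006.

\bibitem{Square}
Nonhomogeneous Dirichlet problems and boundary control for a two-dimensional degenerate wave equation.
Preprint, arXiv:2612.21659, 2026.

\bibitem{Ransford}
T.~Ransford.
{\em Potential theory in the complex plane}.
Cambridge University Press, 1995.

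\bibitem{Regge}
T.~Regge.
Introduction to complex orbital momenta.
{\em Nuovo Cimento}, 14:951--976, 1959.

\end{thebibliography}
\end{document}
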